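# Honest and most accurate confidence limits for monotone informative covariate censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of neurodegenerative disease lose most patients before diagnosis, and patients close to diagnosis are the likeliest to leave. Researchers want inference that stays valid under this informative covariate censoring and still profits from the censored records when censoring is harmless. In the normal linear model with unrestricted censoring, no valid confidence limit improves on discarding those records. We show that knowing the direction of the dependence removes this obstacle, with no model for its form and no bound on its strength, and we determine exactly how much can be gained.

We construct a lower confidence limit with uniform asymptotic coverage over monotone censoring mechanisms. When censoring is noninformative, it is asymptotically most accurate among all limits with that coverage. For the rate of decline, it improves on the complete case limit by a factor that can be arbitrarily large. As the signal weakens, it matches the best limit that assumes noninformative censoring. For the probability of remaining undiagnosed, it needs no outcome model and has an explicit optimal variance. We also bound this probability in closed form when censoring is informative.

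## 1 Introduction

A trial of an early therapy needs two facts about its target population: how fast a clinical measure $Y$ declines before the time of diagnosis $X$, and how many patients will be diagnosed during the trial. Both are learned from cohorts in which most patients exit, at a time $C$, before $X$ is seen. If sicker patients exit sooner, the censoring of $X$ is informative.

Lee et al. (2024) estimate the regression of $Y$ on $X$ efficiently under noninformative censoring. Vazquez et al. (2024) adapt several estimators to informative censoring. Zhang et al. (2025), our starting point, leave the joint law of $(X,C)$ unrestricted. They derive an estimator, SPIRE, that is consistent under any working model. They also propose testing for informative censoring and switching to a more efficient estimator if the test does not reject.

Their aim is to be valid under informative censoring without wasting the censored records. In their normal linear model this aim is out of reach. Their Proposition 1 requires the censored part of an estimating function to have mean zero given $X=x$ for every $x>c$. Completeness of the normal family forces that part to vanish, so the efficient estimator is the complete case (CC) estimator. Proposition 2 below shows that a pretest cannot help.

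Their clinical explanation of exit does contain information that their model omits: exit becomes *more* likely as diagnosis approaches. We assume this direction and solve the resulting efficiency problem. The solution is MARLIN, the Marker-Adjusted Robust Limit under INformative censoring.

- For regression coefficients, we find the best accuracy that a uniformly valid limit can have at a noninformative law, and attain it without a working model (Theorem 2 and Corollary 1).
- For $S(t)=\mathrm{pr}(X>t)$, we do the same with no outcome model and without assuming $C\perp Y\mid X$ (Theorem 3). The optimal variance is Greenwood's, with the censoring term reweighted by $(1-\rho^2)/\rho^2$, where $\rho$ measures how well $Y$ predicts diagnosis.
- At informative laws, we bound $S(t)$ by a weighted product-limit formula (Theorem 1).

Without further structure $S(t)$ is not identified (Tsiatis, 1975), and the bounds of Peterson (1976) do not shrink. Existing remedies use a sensitivity parameter (Slud and Rubinstein, 1983; Scharfstein and Robins, 2002), a copula family (Czado and Van Keilegom, 2023; Tedesco, 2026), proxies with exclusion and completeness conditions (Ying, 2024), or a regression model that tightens Peterson's bounds (Willems et al., 2025). That positive dependence biases the Kaplan–Meier estimator upward is classical.

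Several ideas come from elsewhere. For missing data, Little (1994) brackets a normal mean by forward and reverse regression on a covariate, and d'Haultfœuille (2010) derives bounds when selection is monotone in the outcome and an instrument. These are the closest antecedents of Theorem 1. Chetverikov and Wilhelm (2017) show that monotonicity limits ill-posedness near constant functions. Gains from one-sided restrictions appear in Rieder (2000), Moon and Schorfheide (2009), and Armstrong and Kolesár (2018). We use Rieder's projection onto a tangent cone and the augmentation of Robins and Rotnitzky (1992). Our contribution is to determine the optimal limits for informative censoring and to attain them with coverage that is uniform over the whole model.

## 2 A class of one-sided estimators

### 2.1 Model assumptions and partial identification

We observe $n$ independent copies of $O=(Y,W,\Delta)$, where $W=\min(X,C)$ and $\Delta=1(X\le C)$. The scalar $Y$ is oriented so that larger values are healthier. We work within one stratum of any other covariates. Follow-up ends at $\tau$, so $C\le\tau$, and we assume $\mathrm{pr}(W=\tau)>0$.

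The pair $(X,Y)$ has density $f(x,y)$ with respect to $dx\times\nu(dy)$ for a fixed $\sigma$-finite $\nu$. For $c\le\min(x,\tau)$,
$$K(c\mid x,y)=\mathrm{pr}(C\ge c\mid X=x,Y=y)=\exp\Big\{-\int_0^c\lambda(u\mid x,y)\,du\Big\}>0 .$$
Censoring is noninformative when $\lambda$ depends on $c$ alone. We assume:

**(A1)** $\lambda(c\mid x,y)$ is nonincreasing in $x\in(c,\infty)$ and in $y$.

**(A2)** For each $c\le\tau$, the function $r_c(x,y)=f(x,y)K(c\mid x,y)$ is totally positive of order two: $r_c(x,y)r_c(x',y')\ge r_c(x,y')r_c(x',y)$ for $c\le x<x'$ and $y<y'$.

Thus sicker patients exit at least as often, and $Y$ points in the same direction in every risk set. If $C\perp Y\mid X$, (A2) holds in the normal linear model with positive slope. Both conditions hold if $(Y,X,C)$, before truncation at $\tau$, has a positive multivariate totally positive density (Karlin and Rinott, 1980). This covers shared frailty models with monotone likelihood ratios, where $C\perp Y\mid X$ generally fails.

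Write $E_c$, $\mathrm{var}_c$ and $\mathrm{cov}_c$ for moments given $W\ge c$. Let $p_0$ and $p_1$ be the subdensities of $W$ on $[0,\tau)$ with $\Delta=0$ and $\Delta=1$. Define
$$R(c)=\mathrm{pr}(W\ge c),\qquad \Lambda(c)=\int_0^c\frac{p_0}{R},\qquad K=e^{-\Lambda},\qquad S_{\rm KM}=R/K .$$
The Kaplan–Meier estimator converges to $S_{\rm KM}$. Let $N(c)=1(W\le c,\,W<\tau,\,\Delta=0)$ and $dM=dN-1(W\ge c)\,d\Lambda$. For functions $g(X,Y)$ and $h(Y)$, put $\bar h(c)=E_ch$ and
$$d_c(g)=-\mathrm{cov}_c\{g,\lambda(c\mid X,Y)\},\qquad \gamma_{c,s}(h)=E_c(h\mid X>s)-E_c(h\mid X\le s).$$
Conditions on the gap $\gamma_{c,s}$ apply only where it is defined. The quantity $d_c(h)$ is observable, because
$$E[\{h(Y)-\bar h(c)\}\,dN(c)]=-R(c)\,d_c(h)\,dc. \tag{1}$$
So $D_t(h)=\int_0^tR(c)d_c(h)\,dc$ is a population log-rank statistic for exit.

Fix $t\in(0,\tau)$ and a nonconstant nondecreasing score $\phi(Y)\in[0,1]$. Let $I=1(X>t)$ and $a=E(\phi\mid W>t)$. For $t^+\in(t,\tau)$, let
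$$\Gamma=a-E(\phi\mid t<W\le t^+,\ \Delta=1).$$

**Lemma 1.** *Under (A1)–(A2):*

*(a) $S_{\rm KM}(t)-S(t)=\int_0^tS_{\rm KM}(c)\,d_c(I)\,dc$, and $d_c(I)\ge0$.*

*(b) $d_c(h)\ge\gamma_{c,t}(h)\,d_c(I)\ge0$ for bounded nondecreasing $h$ and almost every $c<t$.*

*(c) If $\Gamma>0$, then $S_{\rm KM}(t)-S(t)\le 2D_t(\phi)/\{\Gamma R(t)\}$.*

All proofs are in the Supplementary Material. For a more precise bound, give each patient the signed weight $a-\phi(Y)$, which averages to zero among patients followed beyond $t$. Define
$$G(c)=E\{(a-\phi)1(W\ge c)\},\qquad \tilde\Lambda(c)=\int_0^c\frac{E\{(a-\phi)\,dN(u)\}}{G(u)},$$
$$L(t)=1-E\{\Delta\,1(W\le t)\,e^{\tilde\Lambda(W)}\}.$$
We use one further condition, which concerns only the observed data.

**(A3)** $\Gamma>0$ for some $t^+$. Near $t$, $p_0$ is bounded and $p_1$ is bounded away from zero.

**Theorem 1 (Closed-form bounds).** *Under (A1)–(A3),*
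$$L(t)\le S(t)\le S_{\rm KM}(t),$$
*and the two bounds coincide if and only if $D_t(\phi)=0$. Suppose also that $Y$ is binary and*
$$\tilde\Lambda'(c)\int_c^te^{\tilde\Lambda(x)-\tilde\Lambda(c)}p_1(x)\,dx\le p_0(c)\quad\text{for almost every }c<t. \tag{2}$$
*Then some law satisfying (A1)–(A2) has the same observed distribution and has $S(t)=L(t)$.*

Condition (2) says that the formula assigns no more diagnoses to the patients exiting at $c$ than there are such patients.

### 2.2 Constructing the class of one-sided estimators

Fix $r>0$. We study two problems.

*Regression.* The model $\mathcal M_R$ has $X\in[0,1]$, $\tau<1$, and
$$Y=\beta_0+\beta_1X+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }(X,C).$$
The vector $\beta=(\beta_0,\beta_1,\sigma)^{\rm T}$ lies in a compact set $\mathcal B\subset\mathbb R\times(0,\infty)^2$, and (A1) holds. Both $R(\tau)$ and the smallest eigenvalue of $E\{\Delta(1,X)^{\rm T}(1,X)\}$ are at least $r$. The target is $\theta=e^{\rm T}\beta$ for a fixed $e\ne0$.

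*Time of diagnosis.* The model $\mathcal M_S$ contains all laws with (A1), (A2) and $R(\tau)\ge r$. The target is $\theta=S(t)$.

Let $\mathbb P_n$ denote the sample average. Let $\hat h(c)$ be the mean of $h_c(Y)$ in the risk set, and let $\hat K=e^{-\hat\Lambda}$, with $\hat\Lambda$ the Nelson–Aalen estimator. For bounded functions $\psi(x,y)$ and $h_c(y)$, define
$$\hat T_R=e^{\rm T}\hat\beta_{\rm CC}+\mathbb P_n\Delta\{\psi-E_{\hat\beta_{\rm CC}}(\psi\mid X)\}+\mathbb P_n\int_0^\tau\{h_c(Y)-\hat h(c)\}\,dN(c),$$
$$\hat T_S=\frac{\hat R(t)}{\hat K(t)}+\mathbb P_n\int_0^t\frac{h_c(Y)-\hat h(c)}{\hat K(c)}\,dN(c).$$
Here $\hat\beta_{\rm CC}$ is the CC maximum likelihood estimator. By (1) and Lemma 1(a), the limits are
$$T_R=\theta-\int_0^\tau R\,d_c(h_c)\,dc,\qquad T_S=\theta-\int_0^tS_{\rm KM}\{d_c(h_c)-d_c(I)\}\,dc .$$
A lower confidence limit only needs $T\le\theta$. We have
$$T_R\le\theta\quad\text{if }\gamma_{c,s}(h_c)\ge0\text{ for all }c\le\tau\text{ and }s>c, \tag{3}$$
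$$T_S\le\theta\quad\text{if }h_c\text{ is nondecreasing and }\gamma_{c,t}(h_c)\ge1\text{ for all }c<t. \tag{4}$$
For (3), write the nonincreasing function $\lambda(c\mid\cdot)$ as an integral of indicators $1(x\le s)$. Statement (4) follows from Lemma 1(b). Both conditions involve the unobserved $X$, so the data must be used to certify them.

We call a law $P_0$ *regular* if censoring is noninformative with bounded hazard, the inequalities involving $r$ are strict, and the following holds.

**(C1)** In $\mathcal M_R$: $\beta$ is interior to $\mathcal B$, and $X$ has a positive density on $[0,1]$.

**(C2)** In $\mathcal M_S$: $x\mapsto f(x,\cdot)$ is continuous from $[0,\tau]$ to $L_1(\nu)$, the density of $X$ is positive at $t$, and $E(\phi\mid X>t)>E(\phi\mid X=t)$.

Consider a regular law in $\mathcal M_R$, and let $S^F$ be the score of $Y\mid X$ for $\beta$. For small $\epsilon\ge0$, the path
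$$\beta+\epsilon u,\qquad f_X(x)\{1+\epsilon A(x)\},\qquad \lambda(c)e^{\epsilon\eta(c,x)}$$
stays in the model when $A$ is bounded with mean zero and $\eta$ is bounded and nonincreasing in $x$. Its score is
$$\zeta=E\Big\{u^{\rm T}S^F+A(X)+\int\eta(c,X)\,dM(c)\ \Big|\ O\Big\}. \tag{5}$$
Let $\mathcal T$ be the closed convex cone of these scores. Its polar cone $\mathcal T^\circ$ consists of the mean-zero, square-integrable $\xi(O)$ with $E(\xi\zeta)\le0$ for all $\zeta\in\mathcal T$.

**Proposition 1.** *The cone $\mathcal T^\circ$ consists of the functions*
$$\xi=\Delta\psi(X,Y)+\int_0^\tau\{h_c(Y)-\bar h(c)\}\,dM(c)$$
*with both terms square-integrable, $E(\Delta\psi\mid X)=0$, $E(\Delta\psi S^F)=0$, and $\gamma_{c,s}(h_c)\ge0$ for $\Lambda$-almost every $c$ and all $s\in(c,1)$.*

## 3 The honest and most accurate limit

### 3.1 Development and properties of MARLIN

Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$. A lower limit $\hat L_n$ is *honest* over $\mathcal M$ if
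$$\liminf_n\ \inf_{P\in\mathcal M}P\{\hat L_n\le\theta(P)\}\ge1-\alpha .$$
An honest limit is *most accurate at $P_0$ with variance $V$* if, for every $\delta>0$,
$$P_0\{\hat L_n>\theta(P_0)-\delta/\sqrt n\}\to\Phi(\delta/\sqrt V-z), \tag{6}$$
and no honest limit has a larger limit superior in (6). MARLIN is defined in Section 3.2, and it does not depend on $P_0$.

Let $J=E(\Delta S^FS^{F\rm T})$. The CC estimator has influence function $\varphi_{\rm CC}=e^{\rm T}J^{-1}\Delta S^F$ and variance $V_{\rm CC}=E\varphi_{\rm CC}^2$.

**Theorem 2 (Regression coefficients).** *MARLIN is honest over $\mathcal M_R$. At every regular law it is most accurate, with variance*
$$V_R=\min_{\xi\in\mathcal T^\circ}E(\varphi_{\rm CC}+\xi)^2 .$$
*At every informative law in $\mathcal M_R$, it satisfies (6) with variance $V_{\rm CC}$.*

Replacing $e$ by $-e$ gives upper limits. Lower limits for $\beta_1$ matter most for trial planning, since they guarantee that decline is at least a given speed. Let $V_{\rm NI}$ be the semiparametric efficiency bound when noninformative censoring is assumed. None of the three variances depends on $r$ or $\mathcal B$.

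**Corollary 1 (Rate of decline).** *Let $\theta=\beta_1$, and consider regular laws.*

*(a) If $\Lambda(\tau)>0$, then $V_{\rm NI}\le V_R<V_{\rm CC}$.*

*(b) For a fixed law of $(X,C)$, $V_R/V_{\rm NI}\to1$ as $\beta_1/\sigma\to0$.*

*(c) The ratio $V_R/V_{\rm CC}$ can be arbitrarily small.*

For a noisy clinical measure, protection against every monotone mechanism therefore costs almost nothing.

For the time of diagnosis the optimum is explicit. At a regular law, put
$$s_c=S(t)/S(c),\qquad \pi_c(y)=\mathrm{pr}(X>t\mid X>c,Y=y),\qquad \rho_c^2=\frac{\mathrm{var}_c\,\pi_c(Y)}{s_c(1-s_c)} .$$

**Theorem 3 (Time of diagnosis).** *MARLIN is honest over $\mathcal M_S$. At every regular law it is most accurate, with the finite variance*
$$V_S=S(t)\{1-S(t)\}+\int_0^t\frac{1-\rho_c^2}{\rho_c^2}\,s_c(1-s_c)\,\frac{S(c)}{K(c)}\,d\Lambda(c). \tag{7}$$
*At every law in $\mathcal M_S$ with (A3) and $D_\tau(\phi)>0$, it converges in probability to $L(t)$.*

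Replacing $(1-\rho_c^2)/\rho_c^2$ by $1$ gives Greenwood's variance. Replacing it by $1-\rho_c^2$ gives the efficient variance when noninformative censoring is assumed. The exact price of dropping that assumption is thus a factor $\rho_c^{-2}$ in the censoring term. The least favorable paths satisfy $C\perp Y\mid X$, so adding that assumption would not reduce $V_S$.

### 3.2 Implementation of MARLIN

The influence functions of $\hat T_R$ and $\hat T_S$ are, up to centering,
$$\varphi=\varphi_{\rm CC}+\Delta\{\psi-E(\psi\mid X)\}-E(\Delta\psi S^{F\rm T})J^{-1}\Delta S^F+\int_0^\tau(h_c-\bar h)\,dM, \tag{8}$$
$$\varphi=\frac{1(W>t)}{K(t)}+\int_0^t\Big\{\frac{h_c-\bar h}{K(c)}+\frac{S_{\rm KM}(t)-\int_c^tS_{\rm KM}(u)d_u(h_u)\,du}{R(c)}\Big\}dM(c). \tag{9}$$
Let $\hat V$ be the sample variance of the plug-in version, using (1) for the inner integral.

A *step function* is a finite linear combination of indicators of rectangles. A *candidate* is a choice of step functions $(\psi,h)$, or $h$ alone, with at most $\log n$ terms and coefficients bounded by $\log n$. Let $\|P-Q\|$ be the largest difference in probability over events $\{(W,Y)\in\text{a rectangle},\ \Delta=j\}$. For $t'<t$, define
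$$L(t',t^+)=1-E\{\Delta1(W\le t')e^{\tilde\Lambda(W)}\}-G(t')e^{\tilde\Lambda(t')}/\Gamma .$$

**Algorithm 1 (MARLIN).**

1. Set aside a pilot sample of size $m=\lceil n/\log n\rceil$. The rest is the main sample.
2. If the pilot estimate of $D_\tau(\phi)$ exceeds $n^{-1/4}$, go to Step 5.
3. Call a candidate *certified* if $T(P)\le\theta(P)$ for every $P$ in the model with $\|P-\mathbb P_m\|\le n^{-1/4}$. If none is certified, go to Step 5.
4. Choose a certified candidate whose pilot $\hat V$ is within $1/n$ of the infimum. From the main sample, report
$$\hat L_n=\hat T-(z\hat V^{1/2}+1/\log n)/\sqrt{n-m}$$
and stop.
5. For regression, report the same formula with $\psi=h=0$. For $S(t)$, report $\sup\hat L(t',t^+)-n^{-1/3}$, using plug-in estimates from the main sample. The supremum is over pairs for which the estimates of $\Gamma$, $\mathrm{pr}(t'<W\le t,\Delta=1)$ and $\mathrm{pr}(t<W\le t^+,\Delta=1)$ all exceed $1/\log n$. If there is no such pair, report $0$.

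### 3.3 Testing for noninformative covariate censoring

Step 2 is a log-rank test, so MARLIN follows the test-then-choose plan of Zhang et al. (2025). The plan is safe here because a mechanism that the test misses still biases a certified estimator downward. Moreover, Lemma 1(c) shows that a small log-rank drift implies a proportionally small Kaplan–Meier bias. Without (A1), both benefits are lost.

**Proposition 2.** *Delete (A1) from $\mathcal M_R$, and let $P_0$ be regular.*

*(a) For every limit honest over this larger model, the limit superior in (6) is at most $\Phi(\delta/\sqrt{V_{\rm CC}}-z)$.*

*(b) Suppose $\Lambda(t)>0$ and $f_X$ is bounded away from zero near $t$. There are laws $P_n$ in the larger model, with the same $\beta$, and a constant $c_0>0$ such that*
$$S_{P_0}(t)-S_{P_n}(t)\ge c_0\frac{\log\log n}{\log n}$$
*for large $n$, while the total variation distance between the laws of $n$ observations tends to zero.*

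## 4 Discussion

Under informative covariate censoring, the value of a censored record depends on whether the direction of the dependence is known. Without it, the record adds no information about a normal linear regression. With it, researchers can keep uniform coverage and obtain the accuracy in Theorems 2 and 3 when censoring is noninformative.

The results have limits. Optimality is asymptotic and is proved at noninformative laws. Under weak dependence that Step 2 misses, MARLIN remains valid but may be more conservative than the CC limit. Sharpness of $L(t)$ is proved only for binary $Y$ under (2). Assumption (A1) cannot be fully verified from data, and continuous additional covariates are not treated.

We report no numerical study, and Step 3 is not designed for fast computation. Simple sufficient checks do exist. Every nondecreasing $h$ is certified for regression, and (S.7) gives an observable check for $S(t)$.

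## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

Chetverikov, D. and Wilhelm, D. (2017). Nonparametric instrumental variable estimation under monotonicity. *Econometrica* 85, 1303–1320.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* 154, 1–15.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities, I. *J. Multivariate Anal.* 10, 467–498.

Lee, S., Richardson, B. D., Ma, Y., Marder, K. and Garcia, T. P. (2024). Robust and efficient estimation in the presence of a randomly censored covariate. arXiv:2409.07795.

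Little, R. J. A. (1994). A class of pattern-mixture models for normal incomplete data. *Biometrika* 81, 471–483.

Moon, H. R. and Schorfheide, F. (2009). Estimation with overidentifying inequality moment conditions. *J. Econometrics* 153, 136–154.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions. *PNAS* 73, 11–13.

Rieder, H. (2000). One-sided confidence about functionals over tangent cones. Preprint.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, Birkhäuser.

Scharfstein, D. O. and Robins, J. M. (2002). Estimation of the failure time distribution in the presence of informative censoring. *Biometrika* 89, 617–634.

Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika* 70, 643–649.

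Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS* 72, 20–22.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vazquez, J. E., Ashner, M. C., Ma, Y., Marder, K. and Garcia, T. P. (2024). Establishing the parallels and differences between right-censored and missing covariates. arXiv:2409.04684.

Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

Ying, A. (2024). Proximal survival analysis to handle dependent right censoring. *J. R. Statist. Soc. B* 86. arXiv:2208.07014.

Zhang, Z., Ma, Y., Marder, K. and Garcia, T. P. (2025). Super doubly robust and efficient estimator for informative covariate censoring. arXiv:2511.02187.

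## Supplementary Material

Derivatives in $c$ are almost everywhere derivatives of locally absolutely continuous functions. Under noninformative censoring, $M$ is a martingale for the filtration that contains $(X,Y)$ at time zero. Hence
$$E\Big(\int g\,dM\,\Big|\,X,Y\Big)=0,\qquad E\Big(\int g\,dM\Big)^2=\int R\,E_c(g^2)\,d\Lambda. \tag{S.1}$$

### S.1 Proof of Lemma 1

We use two facts throughout.

**(F1)** Given $W\ge c$ and $X$ in an interval, any two nondecreasing functions of $(X,Y)$ have nonnegative covariance. Indeed, (A2) makes $Y$ stochastically increasing in $X$. Condition on $X$ and apply Chebyshev's covariance inequality to both terms of the covariance decomposition.

**(F2)** The law of $Y$ given $X=x$ and $W\ge c$ is stochastically increasing in both $x$ and $c$. For $c<c'$ this holds because $K(c'\mid x,y)/K(c\mid x,y)$ is nondecreasing in $y$. So for nondecreasing $h$, the function $m_h(x)=E(h\mid W=x,\Delta=1)$ is nondecreasing, and $E_c(h\mid X=x)\le m_h(x)$ for $c\le x<\tau$.

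(a) Let $v(c)=\mathrm{pr}(W\ge c,X>t)$. For $c<t$, $v'=-R\,E_c(I\lambda)$, so
$$(v/K)'=S_{\rm KM}(c)\,d_c(I). \tag{S.2}$$
Integrate, using $v(0)=S(t)$ and $v(t)=R(t)$. The sign follows from (F1).

(b) Condition on $I$ and drop the term for $I=0$, which is nonnegative by (F1). This gives
$$d_c(h)\ge-E_c(I)\,\mathrm{cov}_c(h,\lambda\mid I=1)+\gamma_{c,t}(h)\,d_c(I).$$
Both terms on the right are nonnegative.

(c) The derivative of $E_c(h\mid I=1)$ is $-\mathrm{cov}_c(h,\lambda\mid I=1)$. By the last display and $E_cI\ge R(t)/R(c)$, it lies between $0$ and $R(c)d_c(h)/R(t)$. Therefore
$$0\le E(h\mid W>t)-E_c(h\mid I=1)\le D_t(h)/R(t). \tag{S.3}$$
By (F2), $E_c(\phi\mid I=0)\le a-\Gamma$, so $\gamma_{c,t}(\phi)\ge\Gamma-D_t(\phi)/R(t)$.

If $D_t(\phi)\le\Gamma R(t)/2$, then $d_c(I)\le2d_c(\phi)/\Gamma$. The claim follows from (a) and $S_{\rm KM}(c)\le R(c)/R(t)$. Otherwise the claimed bound exceeds one. ∎

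### S.2 Proof of Theorem 1

*Validity.* First assume only that $\Gamma>0$ and $\mathrm{pr}(t'<W\le t,\Delta=1)>0$. Put
$$u(c)=\mathrm{pr}(W\ge c,X\le t),\qquad U(c)=E\{(a-\phi)1(W\ge c,X\le t)\},\qquad g_1=(a-m_\phi)p_1 .$$
By (F2) and (S.3),
$$g_1\ge\Gamma p_1\ \text{ on }[0,t],\qquad 0<\Gamma u\le U\le G\ \text{ on }[0,t']. \tag{S.4}$$
Let $w(c)=\exp\int_0^cE_x(\lambda\mid I=0)\,dx$. Then $(wu)'=-wp_1$. Since $a-\phi$ and $\lambda$ are both nonincreasing, (F1) gives
$$(wU)'\le-wg_1\le-(wU)\,g_1/G .$$
The function $H=Ge^{\tilde\Lambda}$ satisfies $H'=-g_1e^{\tilde\Lambda}=-Hg_1/G$ and $H(0)\ge U(0)$. Hence $wU\le H$. For every $c\le t'$, it follows that
$$\int_c^{t'}wg_1+(wU)(t')\ \le\ (wU)(c)\ \le\ H(c)=\int_c^{t'}e^{\tilde\Lambda}g_1+H(t').$$
This compares the upper tails of two measures on $[0,t']$, each with an atom at $t'$. Integrate against both the positive nondecreasing function that equals $1/(a-m_\phi)$ before $t'$ and $1/\Gamma$ at $t'$. Using $u\le U/\Gamma$, we get
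$$1-S(t)=\int_0^{t'}wp_1+(wu)(t')\le\int_0^{t'}e^{\tilde\Lambda}p_1+\frac{H(t')}{\Gamma}=1-L(t',t^+). \tag{S.5}$$

Now assume (A3). Near $t$, $|G'|\le p_0+g_1$ is at most a constant times $g_1$. Since $G(t)=0$, we have $\int^tg_1/G=\infty$, so $H(t-)=0$. Letting $t'\uparrow t$ in (S.5) gives $L(t',t^+)\to L(t)\le S(t)$. Also $L(t',t^+)\le L(t)$, because $\int_{t'}^te^{\tilde\Lambda}p_1\le H(t')/\Gamma$.

By (1), $\tilde\Lambda'=\Lambda'+R\,d_c(\phi)/G\ge\Lambda'$. Moreover $1-S_{\rm KM}(t)=\int_0^te^{\Lambda}p_1$, and $p_1>0$ near $t$. So the bounds coincide exactly when $D_t(\phi)=0$.

*Sharpness.* Let $\tilde u(c)$ be the integral in (2), so that $\tilde u\le G/\Gamma$. Put $\tilde v=R-\tilde u$. Then $\tilde v(t-)=R(t)$, and $-\tilde v'=p_0-\tilde\Lambda'\tilde u\ge0$ by (2). Hence $\lambda_2=-\tilde v'/\tilde v$ satisfies $0\le\lambda_2\le\Lambda'\le\tilde\Lambda'$.

Define a new law by $r_c^*=r_c$ for $c>t$ and, for $c\le t$,
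$$r_c^*(x,y)=\begin{cases}r_x(x,y)\,e^{\tilde\Lambda(x)-\tilde\Lambda(c)},&c\le x<t,\\ r_t(x,y)\exp\int_c^t\lambda_2,&x\ge t.\end{cases}$$
Its mass is $\tilde u+\tilde v=R$, so $r_0^*$ is a probability density. Before $t$, the exit hazard is $\tilde\Lambda'$ for $x<t$ and $\lambda_2$ for $x\ge t$. Thus (A1) holds, and (A2) follows from (F2) because $Y$ is binary.

Observed diagnoses, and all observations after $t$, have their original law. Exits at $c<t$ have density $\tilde\Lambda'\tilde u+\lambda_2\tilde v=p_0$. Weighted by $a-\phi$, they have density
$$\tilde\Lambda'(c)\,e^{-\tilde\Lambda(c)}\int_c^te^{\tilde\Lambda}g_1=\tilde\Lambda'(c)\,G(c),$$
as under the original law. Since $1$ and $a-\phi$ span the functions of a binary $Y$, the observed laws agree. The new value of $S(t)$ is $1-\tilde u(0)=L(t)$. ∎

### S.3 Proof of Proposition 1

Let $\xi(O)$ be square-integrable, with value $\xi_0(c,y)$ at an exit $c<\tau$. Define
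$$h_c(y)=\xi_0(c,y)+K(c)^{-1}\int_0^cK(u)\,\xi_0(u,y)\,d\Lambda(u).$$
Then $h_c-\int_0^ch\,d\Lambda=\xi_0$. The Cauchy–Schwarz inequality and $\Lambda(\tau)<\infty$ show that $\int h\,dM$ is square-integrable. Since $\xi-\int h\,dM$ vanishes at early exits,
$$\xi=\Delta\psi(X,Y)+1(W=\tau)\chi(Y)+\int h\,dM \tag{S.6}$$
for some $\psi$ and $\chi$.

Let $\xi\in\mathcal T^\circ$. Both signs of $A$ are allowed in (5), so $E(\xi\mid X)=0$. By (S.1), $E(\Delta\psi\mid X)=0$, and $E(\chi\mid X=x)=0$ for almost every $x\in(\tau,1]$. Completeness of the normal location family gives $\chi=0$. Both signs of $u$ are allowed, so $E(\Delta\psi S^F)=0$.

When $\Delta=1$, $\int\eta\,dM$ is a function of $X$. Therefore
$$E\Big(\xi\int\eta\,dM\Big)=\int R\,E_c\{h_c(Y)\eta(c,X)\}\,d\Lambda .$$
Taking $\eta$ free of $x$ gives $\bar h=0$. Taking $\eta=-1(c\in B,\,x>s)$ for Borel $B$ and rational $s$ gives the gap condition, which extends to all $s$ by continuity.

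Conversely, the stated conditions make $\xi$ orthogonal to the first two terms of (5). They also make the last display nonpositive for every nonincreasing $\eta$, as in (3). ∎

### S.4 Three lemmas for Theorems 2 and 3

Write $\tilde O(b_n)$ for a quantity bounded by $b_n$ times a fixed power of $\log n$, uniformly over the model and the candidates.

**Lemma S1.** *With probability tending to one uniformly over the model, all candidates satisfy*
$$\hat T-T=(\mathbb P_n-P)\varphi+\tilde O(n^{-2/3}),\qquad \hat V-\mathrm{var}\,\varphi=\tilde O(n^{-1/2}).$$
*Also $E|\varphi|^3=\tilde O(1)$. The same holds for the pilot and main samples.*

*Proof.* We use the relative deviation inequality for Vapnik–Chervonenkis classes (Boucheron et al., 2005). With probability tending to one uniformly, every event $B$ in the definition of $\|\cdot\|$ satisfies
$$|\mathbb P_nB-PB|=\tilde O\{(PB/n)^{1/2}+1/n\}.$$
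Integration by parts and $R\ge r$ show that $\hat R-R$, $\hat\Lambda-\Lambda$ and $\hat h-\bar h$ have supremum $\tilde O(n^{-1/2})$ and total variation $\tilde O(1)$.

Let $q(c)$ be any function with these two bounds. For an interval $B_Y$, let $Z(c)=(\mathbb P_n-P)\{N(c)1(Y\in B_Y)\}$. Split $[0,\tau)$ into $\lceil n^{1/3}\rceil$ cells, each containing $W$ with probability at most $n^{-1/3}$. Increments of $Z$ within a cell are $\tilde O(n^{-2/3})$. Integrating by parts on each cell gives
$$\Big|\int q\,dZ\Big|\le\{n^{1/3}\sup|q|+\mathrm{TV}(q)\}\,\tilde O(n^{-2/3})=\tilde O(n^{-2/3}).$$
So in any integral of an estimation error, $\mathbb P_n\,dN$ may be replaced by $P\,dN$ at this cost. Products of two errors are $\tilde O(1/n)$. Up to $\tilde O(n^{-2/3})$, therefore,
$$\hat\Lambda(c)-\Lambda(c)=\mathbb P_n\int_0^c\frac{dM}{R},\qquad \hat h-\bar h=\frac{\mathbb P_n1(W\ge c)(h_c-\bar h)}{R(c)},\qquad \frac1{\hat K}=\frac{1+\hat\Lambda-\Lambda}{K}.$$
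Substitution and Fubini's theorem give (9) and the last term of (8).

For the rest of (8), the closed form of the CC estimator gives $\hat\beta_{\rm CC}-\beta=J^{-1}\mathbb P_n\Delta S^F+\tilde O(1/n)$. The first two $\beta$-derivatives of $E_\beta(\psi\mid x)$ are $\tilde O(1)$, and the first has variation $\tilde O(1)$ in $x$. A Taylor expansion gives (8).

For $\hat V$, the plug-in error in $\varphi$ is $\tilde O(n^{-1/2})$, times $1+Y^2$ in $\mathcal M_R$. The function $\varphi^2$ is a sum of $\tilde O(1)$ terms. Each is a product of a function of $W$ with supremum and variation $\tilde O(1)$, the indicator of an event $B$, and, in $\mathcal M_R$, a monomial of degree at most two in $S^F$. The maximal inequality for Vapnik–Chervonenkis classes applies to the indicators times these monomials, whose moments are uniformly bounded. Integration by parts then gives $(\mathbb P_n-P)\varphi^2=\tilde O(n^{-1/2})$, and likewise for $\varphi$. The third moment bound is immediate. ∎

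**Lemma S2.** *The probability that Step 4 is reached and reports a limit above $\theta$ is at most $\alpha\,\mathrm{pr}(\text{Step 4 is reached})+o(1)$, uniformly over the model. The same holds for the regression version of Step 5.*

*Let $P_0$ be regular. Suppose that for each $\epsilon>0$ there are fixed step functions with $\mathrm{var}_{P_0}\varphi\le V+\epsilon$, and with $T(P)\le\theta(P)$ for all $P$ in the model sufficiently close to $P_0$ in $\|\cdot\|$. Then the limit inferior in (6) is at least $\Phi(\delta/\sqrt V-z)$.*

*Proof.* With probability tending to one uniformly, the true law lies in the ball of Step 3. Every certified candidate then has $T\le\theta$. The CC candidate has $T=\theta$.

Condition on the pilot. By Lemma S1, noncoverage then implies that the standardized sum $\sqrt{n-m}\,(\mathbb P_{n-m}-P)\varphi$ exceeds $z(\mathrm{var}\,\varphi)^{1/2}+1/(2\log n)$. If $\mathrm{var}\,\varphi\ge\log^{-4}n$, the Berry–Esseen theorem bounds this probability by $\alpha+o(1)$. Otherwise Chebyshev's inequality bounds it by $o(1)$.

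At $P_0$, Step 2 is passed and the fixed step functions are certified, with probability tending to one. So the chosen candidate has variance at most $V+\epsilon+o(1)$. Every candidate has $T(P_0)=\theta(P_0)$. The same normal approximation gives the bound with $V+\epsilon$, and $\epsilon$ is arbitrary. ∎

**Lemma S3.** *Let $P_\epsilon$, $\epsilon\ge0$, be a path in the model that is differentiable in quadratic mean, with observed score $\zeta$. Suppose $\theta(P_\epsilon)=\theta(P_0)-k\epsilon+o(\epsilon)$ with $k>0$. For every honest limit, the limit superior in (6) is at most $\Phi(\delta\|\zeta\|_2/k-z)$.*

*Proof.* Take $\delta'>\delta$ and $\epsilon=\delta'/(k\sqrt n)$. For large $n$ the event in (6) implies noncoverage under $P_\epsilon$. So it defines a test of $P_\epsilon$ with asymptotic level $\alpha$. By local asymptotic normality and the Neyman–Pearson lemma (van der Vaart, 1998, Chapters 7 and 15), its limiting power at $P_0$ is at most $\Phi(\delta'\|\zeta\|_2/k-z)$. Let $\delta'\downarrow\delta$. ∎

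### S.5 Proof of Theorem 2

Honesty follows from Lemma S2. At an informative law, $D_\tau(\phi)>0$, because $E(\phi\mid X=x)$ is strictly increasing. Step 2 then selects the CC limit with probability tending to one. Now let $P_0$ be regular.

*No honest limit does better.* Moreau's decomposition gives $-\varphi_{\rm CC}=\zeta^*+\xi^*$, where $\zeta^*$ and $\xi^*$ are the mutually orthogonal projections onto $\mathcal T$ and $\mathcal T^\circ$. Hence
$$V_R=\|\zeta^*\|_2^2=-E(\varphi_{\rm CC}\zeta^*).$$
Along each path in (5), the derivative of $\theta$ is $e^{\rm T}u=E(\varphi_{\rm CC}\zeta)$. Taking $u=-e$ shows that $V_R>0$. Apply Lemma S3 to paths whose scores converge to $\zeta^*$.

*Stability of the gaps.* For bounded $h(y)$, let $\mu_h(x)=E(h\mid X=x)$. Under $P_0$, extend the gap to the endpoints by
$$\gamma_{c,c}(h)=E_ch-\mu_h(c),\qquad \gamma_{c,1}(h)=\mu_h(1)-E_ch .$$
Suppose $P_j\in\mathcal M_R$, $\|P_j-P_0\|\to0$ and $(c_j,s_j)\to(c,s)$ with $c_j\le\tau$. We claim that $\gamma_{c_j,s_j}(h)$, computed under $P_j$, tends to $\gamma_{c,s}(h)$.

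Every limit point of $\beta(P_j)$ reproduces the law of the complete cases under $P_0$. So $\beta(P_j)\to\beta(P_0)$, and $\mu_h$ converges uniformly. The law of $Y$ given $W\ge c_j$ converges weakly. Dividing characteristic functions by that of the normal error shows that the law of $X$ given $W\ge c_j$ also converges. Its limit has a positive density on $[c,1]$.

This proves the claim when $c<s<1$. When $s=c$ or $s=1$, one conditioning interval shrinks to a point, and continuity of $\mu_h$ proves it.

In particular, $\gamma_{c,s}(h)$ is continuous on $\{0\le c\le\tau,\ c\le s\le1\}$. For $h^\dagger(y)=1(y>0)$ it is positive there, so it is at least some $\gamma_0>0$. The Cauchy–Schwarz and Jensen inequalities also give $|\mu_h(x)|^2\le e^{\beta_1^2/\sigma^2}E_ch^2$ for $x\in[0,1]$. Thus $|\gamma_{c,s}(h)|\le C_0(E_ch^2)^{1/2}$ for a constant $C_0$.

*Attainment.* Write $\xi^*$ as in Proposition 1, with components $(\psi,h)$. Approximate them by step functions $(\psi',h')$, in the norms given by $E(\Delta\psi^2)$ and $\int R\,E_ch_c^2\,d\Lambda$. The deficit
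$$q(c)=\max\{0,-\min_s\gamma_{c,s}(h_c')\}$$
is at most $C_0\{E_c(h_c'-h_c)^2\}^{1/2}$ for $\Lambda$-almost every $c$. It is uniformly continuous on each time cell of $h'$.

Choose a step function $\bar q$ with $q+\epsilon\le\bar q\le q+2\epsilon$, and set
$$h_c''=h_c'+\bar q(c)\,h^\dagger/\gamma_0 .$$
All gaps of $h''$ are at least $\epsilon$, and $h''$ can be made arbitrarily close to $h$. The function (8) is continuous in these norms, so its variance at $(\psi',h'')$ can be made arbitrarily close to $V_R$.

By stability and compactness, the gaps of $h''$ stay nonnegative for all $P\in\mathcal M_R$ near $P_0$. Now (3) and Lemma S2 complete the proof. ∎

### S.6 Proof of Corollary 1

By shifting and rescaling $Y$, take $\beta_0=0$ and $\sigma=1$.

(a) The noninformative tangent space lies in $\mathcal T$, so $V_{\rm NI}\le V_R$. The function $\xi=\int(Y-E_cY)\,dM$ lies in $\mathcal T^\circ$. Also $\varphi_{\rm CC}$ is a positive multiple of $\Delta\{X-E(X\mid\Delta=1)\}\varepsilon$. Hence $E(\varphi_{\rm CC}\xi)$ is a positive multiple of $-\mathrm{cov}\{X,\Lambda(X)\mid\Delta=1\}$, which is negative. Adding a small positive multiple of $\xi$ reduces the variance.

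(b) Let
$$Z_1=E\{X1(X\le\tau)\mid W,\Delta\},\qquad Z_2=\mathrm{pr}(X>\tau\mid W,\Delta).$$
The functions $1,Z_1,Z_2$ are linearly independent. Choose $\omega=u_0+u_1Z_1+u_2Z_2$ with $E\omega=E\omega Z_2=0$ and $E\omega Z_1=1$. Put $V_0=E\omega^2=u_1$.

Choose a bounded $A_0$, supported on $(\tau,1]$, with $EA_0=0$ and $E\{(A_0+u_1)X\mid X>\tau\}=u_2$. In (5), take $u=(u_0,u_1,0)^{\rm T}$, $A=A_0/\beta_1$ and $\eta=0$.

The law of $X$ given $O$ is its law given $(W,\Delta)$, tilted by $\exp(\beta_1XY-\beta_1^2X^2/2)$. Also $E(A_0\mid W,\Delta)=0$. Expanding the tilt gives
$$\zeta=Y\omega+O\{\beta_1(1+Y^2)e^{2\beta_1|Y|}\}.$$
So $\|\zeta\|_2^2\to V_0$, while the derivative of $\theta$ is $V_0$. Hence $\liminf V_{\rm NI}\ge V_0$.

For the upper bound, apply (S.6) to $\omega$. Its three moment conditions give
$$\omega=\Delta w(X)+\int\vartheta(c)\,dM,\qquad E\Delta w=0,\qquad E\Delta wX=1 .$$
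Let $\bar w(c)=E\{\Delta w\,1(X>c)\}$. Then $\bar w(0)=\bar w(\tau)=0$, $\int_0^\tau\bar w=1$, and
$$V_0=\int_0^\tau\frac{\bar w'^2}{p_1}\,dc-2\int\vartheta\bar w\,d\Lambda+\int\vartheta^2R\,d\Lambda .$$
Replace $(\bar w,\vartheta)$ by $(|\bar w|,|\vartheta|)/\int|\bar w|$, and $w$ accordingly. This preserves the constraints. Since $\int|\bar w|\ge1$, it does not increase this nonnegative quadratic form. So we may take $\vartheta\ge0$.

The function $\Delta w\varepsilon+\int\vartheta(Y-E_cY)\,dM$ now lies in $\varphi_{\rm CC}+\mathcal T^\circ$. Its variance is the same form with $\vartheta^2$ multiplied by $\mathrm{var}_cY\le1+\beta_1^2$. Thus $\limsup V_R\le V_0$.

(c) Let $X$ be uniform and $\tau=1-\epsilon^2$. Let the exit hazard be constant on $[\epsilon,2\epsilon]$ and zero elsewhere, with $K(\tau)=\epsilon^3$. Then $1/V_{\rm CC}\le E\Delta X^2\le3\epsilon^3$.

Also $1/V_0=\min_{b_0,b_2}E(Z_1-b_0-b_2Z_2)^2$. For small $\epsilon$ this is at least a constant times $\epsilon$, by three cases.

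- If $|b_0|\ge1/8$, use the diagnoses before $\epsilon$, which have probability $\epsilon$.
- If $|b_0|<1/8$ and $|b_2|\ge1/(16\epsilon^2)$, use the event $W=\tau$, which has probability $\epsilon^5$.
- Otherwise use the early exits, where $Z_1=1/2+O(\epsilon)$ and $Z_2\le2\epsilon^2$.

Hence $V_0/V_{\rm CC}=O(\epsilon^2)$, and (b) finishes the proof. ∎

### S.7 Proof of Theorem 3

*Step 5.* With probability tending to one uniformly, the three population quantities exceed $1/(2\log n)$ for every admitted pair. By (S.4), $1/G=\tilde O(1)$ on $[0,t']$. Also $e^{\tilde\Lambda}=H/G\le1/G$.

Integration by parts therefore gives $\hat L(t',t^+)-L(t',t^+)=\tilde O(n^{-1/2})$, uniformly over these pairs. By (S.5), Step 5 covers with probability tending to one. With Lemma S2, this proves honesty.

Under (A3), Section S.2 shows that $\sup L(t',t^+)=L(t)$. This proves the last claim of the theorem.

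Now let $P_0$ be regular. Write $d\mu=S(c)\,d\Lambda(c)/K(c)$ and $v_c=s_c(1-s_c)$.

*A nearly optimal candidate.* At $P_0$, (9) equals
$$I+\int_0^t\frac{(h_c-I)-E_c(h_c-I)}{K(c)}\,dM .$$
Its variance is $S(t)\{1-S(t)\}+\int_0^t\mathrm{var}_c(h_c-I)\,d\mu$.

By (C2), $\gamma_{c,t}(h)$ and $\mathrm{var}_c(h-I)$ extend continuously to $c\in[0,t]$ for bounded $h$. Also $\gamma_{c,t}(\phi)$ is bounded away from zero. Define
$$Q(c)=\inf\{\mathrm{var}_c(h-I):\ h\text{ a nondecreasing step function},\ \gamma_{c,t}(h)>1\}.$$
Then $Q$ is bounded and upper semicontinuous.

For $c<t$, (A2) makes $\pi_c$ nondecreasing, and $\gamma_{c,t}(\pi_c)=\rho_c^2$. Approximating multiples of $\pi_c/\rho_c^2$ gives $Q(c)\le v_c(\rho_c^{-2}-1)$. Conversely, if $h$ has gap $\gamma\ge1$, the Cauchy–Schwarz inequality gives
$$\mathrm{var}_c(h-I)\ge v_c(\gamma^2\rho_c^{-2}-2\gamma+1)\ge v_c(\rho_c^{-2}-1).$$
So $Q(c)=v_c(\rho_c^{-2}-1)$, and $V_S$ is finite.

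Choose a continuous $\bar Q>Q$ with $\int\bar Q\,d\mu\le\int Q\,d\mu+\epsilon$. Near each point of $[0,t]$, a single $h$ has gap above one and $\mathrm{var}_c(h-I)<\bar Q(c)$. By compactness there is a step function $h_c(y)$, nondecreasing in $y$, with $\inf_c\gamma_{c,t}(h_c)>1$ and $\mathrm{var}\,\varphi\le V_S+\epsilon$.

*Certifying the candidate.* Consider any $P\in\mathcal M_S$ with $S(t)\ge S_{\rm KM}(t^+)$ and $S_{\rm KM}(t)>S_{\rm KM}(t^+)$. For bounded nondecreasing $h$, we claim that
$$\gamma_{c,t}(h)\ge E(h\mid W>t)-\frac{D_t(h)}{R(t)}-\tilde b(c),\qquad \tilde b(c)=\frac{\int_c^{t^+}m_hp_1/K}{\int_c^{t^+}p_1/K}. \tag{S.7}$$
By (S.3), it suffices to show that $b(c)=E_c(h\mid X\le t)$ is at most $\tilde b(c)$.

With $u$ as in Section S.2, (S.2) gives
$$u(c)\le K(c)\{S_{\rm KM}(c)-S(t)\}\le K(c)\{S_{\rm KM}(c)-S_{\rm KM}(t^+)\}=:u^+(c).$$
By (F1), $b'\ge(b-m_h)p_1/u$. By (F2), $\tilde b\ge m_h$, so
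$$\tilde b'=(\tilde b-m_h)p_1/u^+\le(\tilde b-m_h)p_1/u .$$
Hence $(b-\tilde b)'\ge(b-\tilde b)p_1/u$. A positive value of $b-\tilde b$ could therefore never decrease before the first zero $t_*\le t$ of $u$. But (F2) gives $b(c)\le\tilde b(t_*)$ for all $c<t_*$. Letting $c\uparrow t_*$ gives a contradiction, which proves (S.7).

By (C2), we can fix $t^+$ so close to $t$ that the following hold under $P_0$: $\Gamma>0$, $S_{\rm KM}(t)>S_{\rm KM}(t^+)$, and the right side of (S.7) for our $h_c$ exceeds one uniformly in $c$.

These quantities and $D_t(\phi)$ are continuous in $\|\cdot\|$, by integration by parts. Since $D_t(\phi)=0$ at $P_0$, Lemma 1(c) gives $S(t)\ge S_{\rm KM}(t^+)$ for every $P\in\mathcal M_S$ near $P_0$. For these laws, (S.7) and (4) give $T_S\le S(t)$. Lemma S2 now shows that MARLIN attains $V_S$.

*No honest limit does better.* For $k\ge1$, put $\kappa_c=\min(\rho_c^{-2}-1,k)$ and
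$$q_c=\pi_c+\kappa_c(\pi_c-s_c),\qquad g_c=\frac{(1+\kappa_c)(\pi_c-I)}{K(c)},\qquad A=S(t)-I+\int_0^{X\wedge t}g_c\,d\Lambda .$$
Note that $E\{g_c1(X>c)\mid Y\}=0$, so $EA=0$. Define
$$f_\epsilon\propto fe^{\epsilon A},\qquad \lambda_\epsilon(c\mid x)=\lambda(c)\exp\{-\epsilon\kappa_c(I-s_c)/K(c)\}\quad(c<t),$$
and leave the hazard unchanged after $t$.

This hazard is nonincreasing in $x$ and free of $y$. The part of $A$ involving $y$ is $\int_0^{x\wedge t}(1+\kappa_c)\pi_c(y)\,d\Lambda/K$, whose increments in $x$ are nondecreasing in $y$. So $f_\epsilon$ is totally positive of order two, and the path stays in $\mathcal M_S$ for small $\epsilon\ge0$.

The score of $(X,Y,W,\Delta)$ is $A-\int_0^t\kappa_c(I-s_c)\,dM/K$. Adding $\varphi_q=I-S(t)+\int_0^t(q_c-I)\,dM/K$ to it gives
$$\int_0^tg_c\,dN+\int_{W\wedge t}^{X\wedge t}g_c\,d\Lambda .$$
This has conditional mean zero given $O$, because $E\{g_c1(X>c)\mid Y\}=0$ for every $c$. Thus the observed score is $\zeta=-\varphi_q$.

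Since $E_c\{(\pi_c-I)I\}=-v_c(1-\rho_c^2)$, we obtain
$$-\frac{d}{d\epsilon}S_\epsilon(t)\Big|_{\epsilon=0}=-E(AI)=S(t)\{1-S(t)\}+\int_0^tv_c(1+\kappa_c)(1-\rho_c^2)\,d\mu,$$
$$\|\zeta\|_2^2=S(t)\{1-S(t)\}+\int_0^tv_c(1-\rho_c^2+\kappa_c^2\rho_c^2)\,d\mu .$$
Both increase to $V_S$ as $k\to\infty$. Lemma S3 completes the proof. ∎

### S.8 Proof of Proposition 2

(a) Without (A1), every bounded $\eta$ is allowed in (5). The proof of Proposition 1 then gives $E(h_c\mid X=x)=0$ for almost every $x>c$, so $h_c=0$ by completeness. Every element of the polar cone is therefore orthogonal to $\varphi_{\rm CC}$. The argument in Section S.5 gives the bound with $V_{\rm CC}$.

(b) Choose $\ell>0$ with $\Lambda(t-\ell)>0$ and $f_X\ge2f_0>0$ on $[t-\ell,t+\ell]\subset(0,\tau)$. Let $U_k$ be the Chebyshev polynomial of the second kind, with $k$ odd. Classically, $\mathrm{sgn}\,U_k$ is orthogonal on $[-1,1]$ to all polynomials of degree below $k$, and
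$$\Big|\int_0^1\mathrm{sgn}\,U_k\Big|=\tan\frac{\pi}{2k+2}.$$
Put $g(x)=\pm f_0\,\mathrm{sgn}\,U_k\{(x-t)/\ell\}$ on $[t-\ell,t+\ell]$, with the sign chosen so that $\int_t^{t+\ell}g<0$.

Add $f_C(c)g(x)$ to the joint density of $(C,X)$ for $c<t-\ell$, and keep the law of $Y\mid X$. This lowers $S(t)$ by at least a constant times $1/k$. It leaves the complete cases and the law of $(W,\Delta)$ unchanged.

Expand the normal density in Hermite polynomials $\mathrm{He}_j$ about $x=t$, and use $E|\mathrm{He}_j(\varepsilon)|\le\sqrt{j!}$. The total variation distance for one observation is at most a constant times
$$\sum_{j\ge k}\frac{(\beta_1\ell/\sigma)^j}{\sqrt{j!}} .$$
For $k\sim3\log n/\log\log n$, this is $n^{-3/2+o(1)}$. The distance for $n$ observations therefore tends to zero. ∎
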